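# The number of multi-convex pieces of artificial neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rister and Rubin proved that the training objective of a rectifier network is piecewise multi-convex in its layers. We study how many pieces this takes. Consider a fixed fully connected network with $W$ weights in its hidden layers and at most $p$ parameters in each hidden layer, trained on $M$ data points. Earlier counting arguments give $O(M^W)$ pieces. We prove three results. First, $O(M^{(W+p)/2})$ pieces suffice, and this exponent is asymptotically optimal for wide networks. Second, if the objective must have an analytic formula on each piece, the optimal number is $\Theta(M^W)$, for every set of inputs in general position and almost all labels. Third, when any subset of the parameters is trained, the largest possible number of locally minimal values is $\Theta(M^e)$, where $e$ is read off from the graph of the network. This also gives the exact order of the number of convex pieces of a single layer. The lower bounds are for the squared error and hidden widths of at least two.

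## 1. Introduction

Rectifier networks are trained by minimizing a function which is neither smooth nor convex, and much theoretical work has looked for structure in this function. Rister and Rubin [1] showed that it is piecewise multi-convex. That is, the parameter space has a finite cover by pieces on which training any one layer is a convex problem. Their guarantees for stationary points and for optimization algorithms hold relative to a piece, so it matters how finely the space must be cut. Their proof gives a bound exponential in the number $M$ of data points.

Better bounds come from counting activation patterns. Warren's theorem [2] makes this count polynomial in $M$, as in the literature on VC dimension [3, 4]. Rescaling the neurons lowers the exponent to the number $W$ of hidden-layer weights. The resulting bound $O(M^W)$ is implicit in the exact training algorithm of Myrisiotis [5], and is the best we know of. For one hidden layer the number of patterns is known exactly, by Cover's formula [6, 7]. We know of no matching lower bound for deeper networks, nor of earlier work on covers other than the one by activation patterns.

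We establish three results. First, we reduce the number of multi-convex pieces to $O(M^{(W+p)/2})$, where $p$ is the number of parameters in the largest hidden layer. For a deep network this is nearly the square root of the previous bound. With $L$ hidden layers of width $d$ the exponent is about $(L+1)d^2/2$, and we prove that it cannot be improved by more than a factor $1-O(d^{-1/2})$ when $L\le\sqrt d/2$. This lower bound allows arbitrary multi-convex pieces, with no regularity assumption.

Second, we show that the saving disappears if each piece must carry an analytic formula. The optimal number is then $\Theta(M^W)$, for every set of inputs in general position and almost all labels. In particular, the order of growth in Cover's formula extends to any depth.

Third, we count local minima. A single neuron can have exponentially many of them in the input dimension [8, 9], they can be arbitrarily poor [1], and a tight count of the components of its sublevel sets appears in [5]. We find the exact exponent of $M$ for deep networks and any choice of trained parameters. As a consequence, we obtain the optimal form of the single-layer theorem of [1].

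## 2. Preliminary material

Throughout, the coordinates of $\mathbb R^n$ are partitioned into blocks. A **cross-section** is an affine subspace obtained by fixing all blocks but one. A set is **multi-convex** if it meets every cross-section in a convex set, and a function on such a set is multi-convex if it is convex on each of these intersections.

**Definition 2.1.** A **representation** of a continuous function $f:\mathbb R^n\to\mathbb R$ is a finite cover of $\mathbb R^n$ by multi-convex sets, called **pieces**, on each of which $f$ is multi-convex. It is **analytic** if on each piece $f$ agrees with a real-analytic multi-convex function defined on all of $\mathbb R^n$. We write $N(f)$ and $N_{\rm an}(f)$ for the least number of pieces in a representation and in an analytic representation.

As in [1], pieces need not be closed or connected. The first notion asks for multi-convexity only on the piece, which is what the results of [1] on partial minima and iterated convex optimization use. The second describes the usual decomposition by activation patterns.

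Besides Ramsey's theorem for hypergraphs, we use the following known facts.

* **Sign patterns** [2, 10]. For fixed $v$ and $\Delta$, any $K$ polynomials of degree at most $\Delta$ in $v$ real variables realize $O(K^v)$ sign vectors in $\{-,0,+\}^K$.
* **Product Ramsey theorem** [11]. Given $D$ and $C$, there is $R$ such that every $C$-coloring of a product of $D$ sets of size $R$ has a monochromatic **box**, meaning a product of two-element subsets.
* **Same-type lemma** [12]. Given $d$ and $R$, there is $c>0$ with the following property. Disjoint finite sets $X_1,\dots,X_R\subset\mathbb R^d$ whose union is in general position have subsets $Y_i$, with $|Y_i|\ge c|X_i|$, such that the orientation of $d+1$ points from distinct sets $Y_{i_0},\dots,Y_{i_d}$ depends only on the indices. General position means that any $d+1$ or fewer points are affinely independent.
* **Uniform finiteness** [13]. In a semialgebraic family of subsets of $\mathbb R$, the countable members are finite and of bounded size.

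## 3. Neural networks

We consider fully connected networks with input dimension $d_0$, hidden widths $d_1,\dots,d_L$ and a scalar output:
$$h_0=x,\qquad h_\ell=[A_\ell h_{\ell-1}+b_\ell]_+,\qquad F(x;\theta)=A_{L+1}h_L+b_{L+1}.$$
The blocks are the layers $(A_\ell,b_\ell)$. We call $h_\ell$ the **feature** of $x$ at layer $\ell$. The pre-activation of a hidden neuron $\nu$ is written $z_\nu$, and $\nu$ is **active** when $z_\nu>0$. Put
$$W=\sum_{\ell=1}^L d_\ell d_{\ell-1},\qquad p=\max_{1\le\ell\le L}d_\ell(d_{\ell-1}+1).$$
The training objective is $f(\theta)=\sum_{i=1}^M\operatorname{loss}(F(x_i;\theta),y_i)$, where the loss is real-valued and convex in its first argument. Unless stated otherwise, implied constants depend only on the architecture.

We may also train only a set $T$ of parameters and freeze the others. The relevant exponent is then the following.

**Definition 3.1.** The **graph** of the network has a vertex for each hidden neuron, a root vertex, and an edge for each parameter of a hidden layer. A weight between hidden neurons joins those neurons, while a bias or first-layer weight joins the root to its neuron. Let $T_h$ be the set of edges in $T$, and suppose that deleting them leaves $c(T)+1$ components. The **exponent** of $T$ is
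$$e(T)=|T_h|-c(T).$$

For all parameters together, $e(T)=W$. For a single layer $\ell<L$ it is $d_\ell(d_{\ell-1}+1)$, and for layer $L$ it is $d_Ld_{L-1}$.

The term $c(T)$ accounts for a familiar symmetry [14]. Assign numbers $\lambda_\nu>0$ to the vertices, with $1$ at the root, and multiply the parameter on each edge from $\mu$ into $\nu$ by $\lambda_\nu/\lambda_\mu$. This **rescaling** multiplies $z_\nu$ by $\lambda_\nu$. Hence it preserves the **pattern** of $\theta$, by which we mean the array of signs of all the $z_\nu(x_i;\theta)$. The set of parameters with a given pattern is called a **region**.

**Theorem 3.2.** *Each region is multi-convex, and on it $f$ agrees with a multi-convex function defined everywhere, which is analytic if the loss is. When only $T$ is trained, there are $O(M^{e(T)})$ nonempty regions.*

*Proof.* Fix a pattern $\pi$. At each data point, replace each rectifier by the identity or by zero as $\pi$ prescribes. The pre-activations and outputs become polynomials which are affine in each layer. By induction on the layers, the region of $\pi$ is the set where the pre-activation polynomials have the signs $\pi$. Its cross-sections are therefore convex. If $P_i^\pi$ is the output polynomial at $x_i$, the required function is $f_\pi=\sum_i\operatorname{loss}(P_i^\pi,y_i)$.

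Over all patterns there are $O(M)$ pre-activation polynomials, of degree at most $L$, and their signs determine the pattern layer by layer. Choose $c(T)$ edges of $T_h$ joining the components of definition 3.1 into a tree. A rescaling which is constant on components fixes all frozen parameters. Working outward from the root, we can choose one which brings each tree edge into $\{-1,0,1\}$. Thus every pattern occurs on one of $3^{c(T)}$ affine spaces of hidden parameters, each of dimension $e(T)$, and the sign pattern bound applies. ∎

When all parameters are trained, this theorem combines the cell structure of [1, 15] with the normalization of [5]. It is the baseline for the rest of the paper.

## 4. Multi-convex pieces

Regions need not be used one at a time. For example, the $m^2$ half-open squares of a checkerboard form only $m$ multi-convex sets if square $(i,j)$ is grouped according to $i+j$ modulo $m$. A similar saving is available for every network and dataset.

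**Theorem 4.1.** *For every convex loss and every dataset of $M$ points,*
$$N(f)=O\big(M^{(W+p)/2}\big).$$

*Proof.* Say that two distinct regions **conflict** if some cross-section meets both. Since the output layer does not affect patterns, a conflict is witnessed by parameters $\theta,\theta'$ which differ in a single hidden layer $\ell$. Apply to both the same rescaling, chosen to bring all hidden biases of $\theta$ into $\{-1,0,1\}$. They still differ only in layer $\ell$. Apart from boundedly many choices, their hidden parameters are now described by at most $W+p$ real numbers. Both patterns are determined by the signs of $O(M)$ polynomials of degree at most $L$ in these numbers. So there are $O(M^{W+p})$ conflicts.

Color the regions with as few colors as possible so that conflicting regions differ. If $\chi$ colors are used, any two color classes contain a conflicting pair, for otherwise they could be merged. Hence $\binom\chi2=O(M^{W+p})$. A cross-section meets at most one region of each color. By theorem 3.2, the union of the regions of one color is thus a multi-convex set on which $f$ is multi-convex. ∎

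The argument also covers the convolution and pooling layers of [1]. Include in the pattern the comparisons made by max pooling, and omit the rescaling. The same bound results, with the total number of parameters in place of $W$.

The count of colors may look wasteful, particularly since a representation is free to cut regions into smaller parts. Nevertheless, its exponent is asymptotically correct.

**Theorem 4.2.** *Let $d_0=\dots=d_L=d\ge64$ and $2\le L\le\sqrt d/2$. Put*
$$\kappa=\lceil\sqrt d\,\rceil,\quad q=\Big\lfloor\frac{d-\kappa-7}2\Big\rfloor,\quad q_1=d-3-(L-1)\kappa,\quad k=2q\big(q_1+(L-1)q\big).$$
*For every $M\ge Ld$ there is a dataset of $M$ points whose squared error satisfies*
$$N(f)\ge\Big(\frac M{Ld}\Big)^{k}.$$
*Here $k=(1-O(d^{-1/2}))\,(W+p)/2$, with an absolute implied constant.*

The last assertion follows from $2q=d-O(\sqrt d)$, $q_1=d-O(L\sqrt d)$ and $W+p=(L+1)d^2+d$. For the bound itself, we use Ramsey's theorem to find subsets of many regions which a given representation leaves uncut, and which are large enough to conflict. We start with a lemma describing the networks involved.

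Split the integers $1,\dots,q_1+(L-1)q$ into consecutive intervals $I_1,\dots,I_L$, the first of length $q_1$ and the others of length $q$. For $\ell\ge2$, cut $I_\ell$ into at most $\kappa$ consecutive **runs** of length at most $\kappa$. For $n\in I_\ell$, let $g(n)$ be its run, and let $j(n)$ be the pair consisting of $\ell$ and the position of $n$ in that run. Thus $j(n)$ lies in $J=\{2,\dots,L\}\times\{1,\dots,\kappa\}$, and $(g(n),j(n))$ determines $n$.

We assign variables to the layers, with $\mu$ ranging over $1,\dots,2q$. Layer $1$ has $t$, $(s_j)_{j\in J}$, and $\alpha_{n\mu}$ for $n\in I_1$. Layer $\ell\ge2$ has $\alpha_{n\mu},\beta_{n\mu}$ for $n\in I_\ell$, and $\gamma_{g\mu}$ for each run $g$ of $I_\ell$. Define the $k$ quantities
$$u_{n\mu}=\begin{cases}\alpha_{n\mu},&n\in I_1,\\ \alpha_{n\mu}+\beta_{n\mu}t-\gamma_{g(n)\mu}s_{j(n)},&n\notin I_1.\end{cases}\tag{1}$$

**Lemma 4.3.** *There are inputs $x(n,\tau)\in\mathbb R^d$ with the following property. Given $K$, the parameters of each hidden layer can be made affine functions of that layer's variables, and the output layer constant, so that*
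$$F(x(n,\tau))=\phi_n(t)+\sum_\mu[u_{n\mu}-\tau]_+\tag{2}$$
*whenever $t,s_j,\tau\in(0,1)$ and the other variables lie in $[-K,K]$. Here each $\phi_n$ is affine.*

*Proof.* The $d$ input coordinates are $n$, $\tau$, $\tau\mathbf 1[n\in I_1]$, the indicators $\mathbf 1[n=n']$ for $n'\in I_1$, and the indicators $\mathbf 1[j(n)=j]$ for $j\in J$. The last indicators are zero for $n\in I_1$. Write $s=s_{j(n)}$, with $s=0$ on $I_1$. Hidden layer $\ell$ contains:

* $2q$ *working neurons*;
* four neurons which output the nonnegative numbers $n,\tau,t,s$;
* one neuron which outputs the sum of the working neurons of all earlier layers;
* if $\ell<L$, the *selectors* $[\max g-n+s]_+$ for each run $g$ of $I_{\ell+1}$, together with $[\max I_{\ell+1}-n+\tau]_+$ and $[\min I_{\ell+1}-n]_+$.

This is at most $2q+\kappa+7\le d$ neurons, and any others are set to zero. For the last three kinds, $t$ enters the first layer as a bias and the $s_j$ as weights, and all later parameters are constant.

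Let $\psi_{\ell\mu}(n,t)$ list the $2q$ functions $n'-n+1$ and $n'-n+t$ with $n'\in I_{\ell+1}$, and put $\psi_{L\mu}=0$. We arrange that working neuron $\mu$ of layer $\ell$ has negative pre-activation for $n<\min I_\ell$, and for $n\ge\min I_\ell$ has pre-activation
$$\psi_{\ell\mu}(n,t)+\sum_{n'\in I_\ell}\mathbf 1[n=n']\big(u_{n'\mu}-\psi_{\ell\mu}(n',t)\big)-\tau\mathbf 1[n\in I_\ell].\tag{3}$$
This equals $u_{n\mu}-\tau$ on $I_\ell$ and $\psi_{\ell\mu}(n,t)$ beyond it.

For $\ell=1$, expression (3) is an affine function of the input, with coefficients affine in the variables of layer $1$. Let $\ell\ge2$, and consider first $n\ge\min I_\ell$. The working neurons of layer $\ell-1$ output
$$(n'-n+1)\mathbf 1[n\le n'],\qquad(n'-n+t)\mathbf 1[n\le n'],\qquad n'\in I_\ell.$$
The first family is triangular, so fixed linear combinations of it give each $\mathbf 1[n=n']$. The second then gives each $t\mathbf 1[n=n']$. Likewise the selectors give $\tau\mathbf 1[n\in I_\ell]$, and $s\mathbf 1[n\in g]$ for each run $g$ of $I_\ell$. By (1), expression (3) is therefore an affine function of the outputs of layer $\ell-1$, with coefficients affine in the variables of layer $\ell$.

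Now subtract a large constant multiple of the selector $[\min I_\ell-n]_+$. This changes nothing for $n\ge\min I_\ell$. Since all quantities are bounded, it makes the pre-activation negative for smaller $n$.

Let $F$ be the sum of all working neurons. For $n\in I_\ell$, the layers before $\ell$ contribute an affine function of $t\in(0,1)$, layer $\ell$ contributes the sum in (2), and later layers contribute nothing. ∎

*Proof of theorem 4.2.* Let $m=\lfloor M/(Ld)\rfloor+1$. We first choose some constants, then the dataset, and then show that $m^k$ pieces are needed.

Introduce auxiliary scalars $(a_j)_{j\in J}$, and define
$$\zeta(a,\gamma)=(\beta,\gamma),\qquad\beta_{n\mu}=a_{j(n)}\gamma_{g(n)\mu}.$$
Let $D$ be the number of scalars in $(a,\gamma)$. Take $R$ from the product Ramsey theorem for $C=(m^k)^{m^k}$ colors, and put $\Gamma=\{2,4,\dots,2R\}^D$.

Consider a box $Q\subset\Gamma$, whose center $(\bar a,\bar\gamma)$ has integer coordinates. Each of the $D$ scalars affects at most one layer, so $\zeta(Q)$ is a product over the layers. The coordinates of $\zeta$ are distinct nonconstant squarefree monomials. Together with $1$ they are linearly independent on $Q$, so $\zeta(Q)$ affinely spans the space of pairs $(\beta,\gamma)$. The average of $\zeta$ over $Q$ is $\zeta(\bar a,\bar\gamma)$, which is therefore interior to $\operatorname{conv}\zeta(Q)$. As there are finitely many boxes, some $\rho>0$ satisfies
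$$\|w-\zeta(\bar a,\bar\gamma)\|_\infty\le\rho\ \Longrightarrow\ w\in\operatorname{conv}\zeta(Q)\tag{4}$$
for all of them. Choose an integer $H>CR^{2D}(2R+1)^{|J|}$, and $\varepsilon>0$ with $\varepsilon m(H+1)\le\min(\rho,1)$. Put
$$\mathcal G=\Big\{\frac1{H+1},\dots,\frac H{H+1}\Big\}^{1+|J|},\qquad\mathcal U=\{\varepsilon,2\varepsilon,\dots,m\varepsilon\}^k.$$

Given $\omega=(t,(s_j))\in\mathcal G$, $u\in\mathcal U$ and $w=(\beta,\gamma)\in\operatorname{conv}\zeta(\Gamma)$, equation (1) determines $\alpha$. Let $K$ bound all variables obtained this way, and let $\theta(\omega,u,w)$ be the parameters supplied by lemma 4.3. For fixed $\omega$ and $u$, the first and output layers are constant, and each other layer is an affine function of its own part of $w$.

The inputs of the dataset are $x(n,\tau)$ for all $n$ and all $\tau=(i+\frac12)\varepsilon$ with $1\le i<m$. There are at most $Ld(m-1)\le M$ of them, and we repeat some to reach $M$. All labels equal a number $Y$ exceeding every value of (2) in the range of the lemma.

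Suppose $f$ has a representation with fewer than $m^k$ pieces. For each $\omega\in\mathcal G$, color $(a,\gamma)\in\Gamma$ by the function sending $u\in\mathcal U$ to the first piece containing $\theta(\omega,u,\zeta(a,\gamma))$. There are at most $C$ colors, so there is a monochromatic box. Some box $Q$ and color $\chi$ occur for at least $H^{1+|J|}/(CR^{2D})$ values of $\omega$.

Let $(\bar a,\bar\gamma)$ be the center of $Q$. A line through a point of $\mathcal G$ in direction $(1,\bar a)$ is determined by the integers $(H+1)(s_j-\bar a_jt)$, so at most $((2R+1)H)^{|J|}$ such lines cover $\mathcal G$. By the choice of $H$, two distinct points $\omega,\omega'$ with this box and color lie on the same line. That is,
$$s_j'-s_j=\bar a_j(t'-t),\qquad|t'-t|\ge1/(H+1).\tag{5}$$

Since $|\mathcal U|=m^k$, the function $\chi$ sends two distinct points $u,u'$ to the same piece $S$. Then $S$ contains $\theta(\omega,u,w)$ and $\theta(\omega',u',w)$ for all $w\in\zeta(Q)$. Taking convex hulls one layer at a time, we see that it contains them for all $w\in\operatorname{conv}\zeta(Q)$. By (4) we may take
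$$\gamma=\bar\gamma,\qquad\beta_{n\mu}=\bar a_{j(n)}\bar\gamma_{g(n)\mu}+\frac{u'_{n\mu}-u_{n\mu}}{t'-t}.$$
For $n\notin I_1$, equations (1) and (5) then give
$$\alpha'_{n\mu}-\alpha_{n\mu}=u'_{n\mu}-u_{n\mu}-\beta_{n\mu}(t'-t)+\bar\gamma_{g(n)\mu}\big(s'_{j(n)}-s_{j(n)}\big)=0.$$
So these two points of $S$ differ only in the first layer, and $f$ must be convex on the segment joining them.

Along this segment the quantities (1) move affinely from $u$ to $u'$. By (2), every output is convex and piecewise affine there. Some $u_{n\mu}$ crosses a threshold $\tau$, so at least one output has a kink. Since $F<Y$, every jump in the derivative of a term $(F-Y)^2$ is downward. The derivative of $f$ thus has a downward jump, contradicting convexity. ∎

## 5. Analytic pieces

A piece in theorem 4.1 may combine many different formulas for $f$. We now show that when this is forbidden, the exponent of theorem 3.2 is exact, and that no special arrangement of the data is required.

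**Theorem 5.1.** *Let $d_2,\dots,d_L\ge2$. For any $M$ inputs in general position, and all label vectors outside a finite union of hyperplanes, the squared error satisfies*
$$N_{\rm an}(f)=\Theta(M^W).$$

The proof builds many networks layer by layer. Each layer must leave the next one enough freedom, and must not hide the choices already made. This takes three lemmas.

Let $\xi_1<\dots<\xi_d$. A **ladder** is a curve $h(\tau)\in\mathbb R^d$ whose coordinates are positive multiples of
$$[\tau-\xi_1]_+,\ \dots,\ [\tau-\xi_{d-1}]_+,\ [\xi_d-\tau]_+.$$
Its **steps** are the intervals $E_1=(-\infty,\xi_1)$ and $E_j=(\xi_{j-1},\xi_j)$ for $2\le j\le d$.

**Lemma 5.2.** *Let $\tau_j\in E_j$ for each $j$. The points $h(\tau_j)$ are affinely independent. There is an affine function $g$ such that $g\circ h$ vanishes at each $\tau_j$ and has slope of sign $(-1)^{j-1}$ on $E_j$.*

*Proof.* On $(-\infty,\xi_d]$, the functions $g\circ h$ are exactly the continuous functions which are affine on each step. Prescribe any value at $\tau_1$, and slope $1$ on $E_1$. The slopes on $E_2,E_3,\dots$ can then be chosen in turn to give any values at $\tau_2,\tau_3,\dots$. This proves independence. If all the values are zero, the slopes alternate in sign. ∎

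**Definition 5.3.** Suppose each data point has a feature in $\mathbb R^d$. A **frame** of size $m$ consists of $d$ lists of data points, each numbered $0,\dots,m$, such that:

1. the features of the first list are distinct and lie in that order on a line;
2. for each $t\in\{1,\dots,m\}^d$, some affine function $g_t$ is negative on the entries of list $j$ before $t_j$ and positive on the rest, for every $j$.

A **separated family** is a set of affine functions, none vanishing at a feature, each assigned at most $d$ data points as **witnesses**, such that any two members have opposite signs at a witness of one of them.

**Lemma 5.4.** *Suppose the features have a frame of size $m=\Omega(M)$. Let $\mathcal O$ be a set of at most $W$ data points, and let $d'\ge2$, or $d'\ge1$ if $\mathcal O$ is empty. For large $M$ there are separated families $\mathcal Z_1,\dots,\mathcal Z_{d'}$, each of size $\Omega(M^d)$, with the following property. For any choice of $z_j\in\mathcal Z_j$, the new features $([z_1]_+,\dots,[z_{d'}]_+)$ have a frame of size $\Omega(M)$, and at each point of $\mathcal O$ some $z_j$ is positive.*

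*Proof.* Perturb the $g_t$ so that none vanishes at a feature. Let the witnesses of $g_t$ be entry $t_j$ of list $j$, for each $j$. If $t_j<t'_j$, that entry is positive for $g_t$ and negative for $g_{t'}$. So these functions are separated.

At least $2^{-W}m^d$ of them have the same signs on $\mathcal O$. Sort these by $t_1$, and form $2d'$ consecutive groups of size $B=\lfloor2^{-W}m^d/(2d')\rfloor$. Let $\mathcal Z_j$ be group $2j$, with the functions negated when $j=d'$. If $d'\ge2$, then $z_1$ and $z_{d'}$ have opposite signs throughout $\mathcal O$, so one of them is positive at each point.

Parameterize the line of the first list in the direction of that list. Along it, each $g_t$ increases and vanishes between entries $t_1-1$ and $t_1$. At most $m^{d-1}$ functions share a value of $t_1$. Because the odd groups were discarded, the new features along this line form a ladder with at least $B/m^{d-1}-1=\Omega(M)$ entries in each step. Take equally many entries from each step, listed in increasing order in odd steps and decreasing order in even steps. The ladder is affine and injective on its first step, so by lemma 5.2 these lists form a frame. ∎

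**Lemma 5.5.** *The conclusion of lemma 5.4, with $\mathcal O$ empty, also holds if the $M$ features are in general position in $\mathbb R^d$.*

*Proof.* For $d=1$ the sorted points form a frame. Let $d\ge2$. Split the points into a large constant number of nearly equal parts, and apply the same-type lemma followed by Ramsey's theorem. This gives disjoint sets $Y_1,\dots,Y_{2d'+d-1}$ of size $\Omega(M)$, such that all $(d+1)$-tuples taken from distinct sets in increasing order have the same orientation.

Fix $j\le d'$ and $r\in Y_{2j}$. Let $V=(v_1,\dots,v_d)$ contain one point from each of $Y_{2j-1}$, $Y_{2j+1}$ and the last $d-2$ sets. Let $g_V$ be the affine function vanishing on $V$ with $g_V(r)=1$. Its sign on $Y_{2i}$ is determined by the parity of the number of these $d$ sets that precede $Y_{2i}$. Hence it is positive on $Y_{2j}$, and negative on $Y_{2i}$ for all other $i\le d'$.

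Suppose $g_V\ge0$ on $V'$ and $g_{V'}\ge0$ on $V$. Then $g_V-g_{V'}$ vanishes at $r$ and somewhere on each segment $[v_i,v_i']$. These $d+1$ points are affinely independent, since their orientation determinant is affine in each point and has one sign at all choices of endpoints. So $g_V=g_{V'}$, and general position gives $V=V'$.

Perturb each $g_V$ so that it is positive on $V$, keeps its signs at the other points, and takes distinct values at distinct points. With $V$ as witnesses, we obtain a separated family $\mathcal Z_j$ of size $\Omega(M^d)$. Under any choice from these families, $Y_{2j}$ maps to distinct points on the positive $j$th axis. In increasing order these sets give a frame, as the functions $\sum_jh_j/\tau_j-1$ with $\tau_j>0$ show. ∎

*Proof of theorem 5.1.* The upper bound is theorem 3.2, and for the lower bound we may assume $M$ is large. Choose the first layer from the families of lemma 5.5. Choose each later layer from those of lemma 5.4, where $\mathcal O$ consists of the witnesses of all neurons chosen so far. This gives $\Omega(M^W)$ sequences of choices. No pre-activation vanishes on the data, so each sequence lies in an open region.

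Let $\pi,\pi'$ be the patterns of two different sequences. At the first layer $\ell$ where they differ, some neuron $\nu$ has opposite signs at a witness $x_i$, say of the first sequence. Under $\pi$, each later hidden layer has an active neuron at $x_i$.

The bias of a hidden neuron occurs in the output polynomial at $x_i$ exactly when that neuron is active and each later hidden layer has an active neuron. Indeed, its coefficient is a sum of distinct monomials, one for each active path to the output. Suppose $P_i^\pi=P_i^{\pi'}$. If $\ell<L$, then a bias of layer $\ell+1$ occurs in both, so each hidden layer after $\ell$ has an active neuron under $\pi'$ as well. But then, for $\ell<L$ and $\ell=L$ alike, the bias of $\nu$ occurs in exactly one of them. Hence $P_i^\pi\ne P_i^{\pi'}$. It follows that
$$f_\pi-f_{\pi'}=\sum_i\big((P_i^\pi)^2-(P_i^{\pi'})^2\big)-2\sum_iy_i\big(P_i^\pi-P_i^{\pi'}\big)$$
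can vanish identically only for $y$ in a hyperplane. Outside finitely many hyperplanes, our $\Omega(M^W)$ polynomials $f_\pi$ are distinct.

Finally, let $g_1,\dots,g_N$ be the functions of an analytic representation. The zero sets of the $g_j-f_\pi$ cover the open region of $\pi$. A nonzero analytic function has a nowhere dense zero set, so $f_\pi$ is one of the $g_j$. ∎

## 6. Local minima

The preceding counts depend on what is accepted as a piece. We now turn to a quantity which does not, namely the number of different values taken by $f$ at its local minima.

**Theorem 6.1.** *Let $d_2,\dots,d_L\ge2$, and train a set $T$ with $e=e(T)\ge1$ under the squared error. For any frozen values and any dataset, $f$ takes $O(M^e)$ values at its local minima. Conversely, there are frozen values such that, for each $M\ge14|T|$, some dataset of $M$ points gives at least $(M/(4e))^e$ such values.*

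We need a network with many kinks that move independently. That kinks can determine a network up to rescaling is known from work on identifiability [16], and Grillo and Montúfar [17] have shown that architectures of width at least two attain the expected functional dimension. The next lemma is a version of this idea, proved in the form we require.

**Lemma 6.2.** *There are parameters $\theta^*$ and $W$ pairs $(x_r,\nu_r)$, called **probes**, such that:*

1. *$\nu_r$ is the only neuron whose pre-activation vanishes at $x_r$, and its gradient in $x$ is nonzero there;*
2. *the derivative $c_r$ of $F$ with respect to the output of $\nu_r$ is nonzero at $x_r$;*
3. *for every $T$, the gradients of the $z_{\nu_r}(x_r;\cdot)$ in the variables $T$ span a space of dimension $e(T)$.*

*Proof.* Let $\tau$ be the first input coordinate. Give the first layer the pre-activations $\tau-j$ for $j<d_1$, and $d_1-\tau$. Take $d_0$ affinely independent probes on each of their zero sets. We maintain an open interval of the first coordinate axis on which the current layer is a ladder, with all its breakpoints inside, and no earlier pre-activation vanishes.

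To add a layer of width $d'\ge2$, take $g$ from lemma 5.2 with its zeros in the interval. Shift it slightly so that it is nonzero at the features of all existing probes. Use the pre-activations
$$g-\varepsilon,\ \dots,\ g-(d'-1)\varepsilon,\ d'\varepsilon-g.$$
For small $\varepsilon>0$, none vanishes at an existing probe, and each has one simple zero in each step, inside the interval. These zeros are its probes, and their features are affinely independent by lemma 5.2. The part of the interval in the first step serves as the new interval. This gives property 1.

The first and last pre-activations of each added layer have a positive sum, so one of them is active at every input. Therefore each $c_r$ is locally a nonzero polynomial in the parameters. Perturb the parameters to make them and all $c_r$ nonzero, moving each probe slightly to retain property 1. Affine independence is retained too.

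Consider the Jacobian of the $z_{\nu_r}(x_r;\cdot)$ in all hidden parameters. It is block triangular, and the diagonal block of a neuron in layer $\ell$ has the independent rows $(h_{\ell-1}(x_r),1)$. So its rank is $W$, and its kernel has dimension $\sum_{\ell=1}^Ld_\ell$. By rescaling, the kernel contains every vector with entry $\theta^*_a(\eta_\nu-\eta_\mu)$ on the edge $a$ from $\mu$ into $\nu$, where $\eta$ is a real function on the vertices vanishing at the root. All $\theta_a^*$ are nonzero, so these vectors fill the kernel. Such a vector is supported on $T_h$ exactly when $\eta$ is constant on the components of definition 3.1. The columns in $T_h$ thus have rank $|T_h|-c(T)$. ∎

*Proof of theorem 6.1.* A local minimum with pattern $\pi$ is a local minimum of the polynomial $f_\pi$ on the common zero set $Z$ of the pre-activation polynomials to which $\pi$ assigns zero. Taking a sum of squares, $Z$ is defined by one polynomial of degree at most $2L$. Each locally minimal value on $Z$ is the infimum over the intersection of $Z$ with a rational ball, so there are countably many. These sets of values form a semialgebraic family in the coefficients of the two polynomials, so their size is bounded. Theorem 3.2 now gives the upper bound.

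For the lower bound, freeze the parameters outside $T$ at $\theta^*$, and keep $e$ probes with independent gradients in $T$. For $x$ in a small ball $B_r$ about $x_r$ and $\theta$ near $\theta^*$,
$$F(x;\theta)=\phi_r(x;\theta)+c_r(\theta)[z_{\nu_r}(x;\theta)]_+,$$
where $\phi_r$ and $z_{\nu_r}$ are affine in $x$, and $c_r$ has constant sign $\sigma_r$. Choose a direction $v_r$ for which
$$z_{\nu_r}(x_r+\tau v_r;\theta)=a_r(\theta)(\tau-u_r(\theta)),\qquad a_r>0.$$
The map $u=(u_1,\dots,u_e)$ is a submersion near $\theta^*$.

Let $\Phi(\theta)$ list the coefficients of the affine functions $\phi_r$ and $\phi_r+c_rz_{\nu_r}$. On $B_r$, the output is their maximum or minimum according to $\sigma_r$, so it is a Lipschitz function of $\Phi$. Also $u_r$ and $|c_r|a_r$ are smooth functions of $\Phi$. Move $\theta^*$ slightly in the variables $T$ to a point where $\Phi$ has locally constant rank, and slide each $x_r$ along $v_r$ within $B_r$ to keep $u(\theta^*)=0$. The constant rank theorem gives coordinates $(u,w,w')$ centered at $\theta^*$, in which $\Phi$ is independent of $w'$ and is an immersion in $(u,w)$.

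Near $\theta^*$, the outputs at $d_0+1$ affinely independent points on each side of each kink determine $\Phi$ linearly. We can therefore select at most $|T|$ of these points, called **anchors**, whose outputs are smooth local coordinates for $(u,w)$.

Put $m=\lfloor(M-|T|)/(2e)\rfloor-2$, so that $m\ge M/(4e)$. For small $\delta>0$, let $\tau_i=i\delta/2$ for $0\le i\le2m+2$, and let $(\gamma_i)=(1,-2,2,\dots,2,-2,1)$. Then $\sum\gamma_i=\sum\gamma_i\tau_i=0$, and
$$\psi(t)=\sum_i\gamma_i[\tau_i-t]_+$$
equals the distance from $t$ to $\delta\mathbb Z$ on $[0,(m+1)\delta]$.

Take the inputs $x_r+\tau_iv_r$, with labels $F(x_r+\tau_iv_r;\theta^*)-\sigma_r\gamma_i/2$. Add the anchors, labeled by $F(\cdot;\theta^*)$, repeating them to reach $M$ points. Expanding the squares gives
$$f=G(u,w)+\sum_r|c_r|a_r\,\psi(u_r)+\text{constant},$$
where $G$ is the sum of $(F(x;\theta)-F(x;\theta^*))^2$ over the inputs. There are constants $c_0,C_0>0$, depending on $M$ but not on $\delta$, such that near the origin
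$$|c_r|a_r\ge c_0,\qquad c_0\|(u,w)\|^2\le G\le C_0\|(u,w)\|^2,$$
and $G$ is $C_0\rho$-Lipschitz on each small ball of radius $\rho$ about the origin.

Fix $R$ with $c_0R^2>C_0em^2$. For $k\in\{1,\dots,m\}^e$, consider the disjoint compact sets
$$Q_k=\{(u,w):\|u-k\delta\|_\infty\le\delta/4,\ \|w\|\le R\delta\}.$$
As $\delta\to0$, on $Q_k$ we have
$$f(u,w)-f(k\delta,w)\ge(c_0-o(1))\|u-k\delta\|.$$
So for small $\delta$, every minimizer on $Q_k$ has $u=k\delta$. Comparison with $(k\delta,0)$ then gives $\|w\|<R\delta$. Thus all minimizers are interior to $Q_k$, and they are local minima of $f$ because $f$ is independent of $w'$. This remains true under small changes of the labels.

It remains to separate the values. The function $V_k(y)=\min_{Q_k}f-\|y\|^2$ is a minimum of affine functions of the labels. It is concave and finite, hence continuous and differentiable almost everywhere. Where it is differentiable, its gradient is $-2$ times the vector of outputs at any minimizer. If $V_k=V_{k'}$ on an open set with $k\ne k'$, points of $Q_k$ and $Q_{k'}$ would have equal outputs at the anchors, which is impossible. Each set $\{V_k=V_{k'}\}$ is therefore nowhere dense, and a small change of labels makes all $m^e$ values distinct. ∎

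When all parameters are trained, multiplying the labels by $\lambda>0$ multiplies these values by $\lambda^2$. Thus the $\Omega(M^W)$ local minima can be made pairwise arbitrarily far apart in value, as was shown in [1] for two minima of one neuron. The theorem also settles the count for a single layer, where multi-convexity is ordinary convexity.

**Theorem 6.3.** *Let $d_2,\dots,d_L\ge2$, and regard the squared error as a function of hidden layer $\ell$ alone. In the worst case over datasets and frozen values, the least number of convex pieces is $\Theta(M^{d_\ell(d_{\ell-1}+1)})$ for $\ell<L$, and $\Theta(M^{d_Ld_{L-1}})$ for $\ell=L$.*

*Proof.* Theorem 3.2 gives the upper bounds. A local minimum minimizes $f$ on any convex piece containing it, so each piece accounts for at most one of the values in theorem 6.1. ∎

## 7. Conclusion

We have made the piecewise multi-convexity theorem quantitative for fully connected rectifier networks. The objective always has a representation with $O(M^{(W+p)/2})$ pieces, and for wide networks the exponent is asymptotically optimal. Analytic representations have exponent exactly $W$. Locally minimal values and the convex pieces of a single layer have worst-case exponent exactly $e(T)$.

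Some cases remain open. We have not found the exact exponent of $N(f)$ for each individual architecture, and our lower bounds exclude layers of width one after the first. If the function on each piece must extend to a multi-convex function on the whole space, but need not be analytic, our results for wide networks only place the exponent between the $k$ of theorem 4.2 and $W$.
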